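# THE ENERGY GAIN OF GRADIENT TYPE ADAPTIVE FILTERS WITH NON-SYMMETRIC MATRIX STEP-SIZES

Claude

*Autonomous unpublished manuscript*

***Abstract*—A normalized gradient type filter with a Hermitian matrix step-size and a moderate scalar step never amplifies the energy of its disturbances. We determine what replaces this property without symmetry. For every matrix with positive definite Hermitian part, we bound the largest mean energy gain over all i.i.d. regressors from above and below. The two bounds agree up to constant factors in the gain and in the step-size α, and they involve only the phases of the matrix. For filter length M and phases up to θ, the worst gain is of order $M^{2\theta/\pi}\exp(\Theta(M\alpha^{\pi/(2\theta)}))$. A filter can thus converge in the mean square sense while its gain is exponential in its length, however small the fixed step-size. We also find the corresponding law in the eigenvalue spread, and we characterize the matrices that are robust in the mean uniformly in M.**

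## I. Introduction

The robustness of the LMS algorithm is an energy inequality: the a-priori errors carry no more energy than the initial uncertainty and the noise together [2], [3]. This extends to Hermitian positive definite matrix step-sizes [3].

Rupp [1] asked what remains for non-symmetric matrices, which arise in decorrelation and equalization. His robustness conditions depend on the unknown parameter error. He therefore turned to expected energies, and he reported that simulations suggest robustness for small steps. He later stressed that mean square convergence does not ensure robustness [4]. Error bounds for non-symmetric stochastic iterations are available [5], [6], but their constants depend on the input distribution. To our knowledge, the size of the energy gain has remained unknown. We determine it here for expected energies under the independence assumption.

Consider the reference model $d_k=x_k^Hw_o+v_k$ with $w_o\in\mathbb C^M$. The parameter error obeys

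$$\tilde w_k=\tilde w_{k-1}-2\mu_kGx_k(e_{a,k}+v_k),\qquad e_{a,k}=x_k^H\tilde w_{k-1}.\tag{1}$$

We assume $G+G^H\succ0$ and set

$$H=G^{-1},\qquad S=\tfrac12(H+H^H),\qquad \mu_k=\frac{\alpha}{x_k^HS^{-1}x_k}.$$

This is the normalization of Method A in [1] with weight $2(G+G^H)^{-1}$.

The sequences $x_k,v_k$ are adapted to a filtration $\mathcal F_k$. Each $x_k$ is independent of $\mathcal F_{k-1}$ and has a law ν on $\mathbb C^M\setminus\{0\}$ that is not confined to a proper subspace. The noise may be biased and may depend on present and past regressors. The *mean energy gain* $\gamma(G,\alpha,\nu)$ is the smallest γ for which

$$\sum_{k=1}^N\mathbb E[2\mu_k|e_{a,k}|^2]\le\gamma\Big(\tilde w_0^HS\tilde w_0+\sum_{k=1}^N\mathbb E[2\mu_k|v_k|^2]\Big)\tag{2}$$

holds for all $N$, all deterministic $\tilde w_0$ and all noise sequences. Put $\Gamma(G,\alpha)=\sup_\nu\gamma(G,\alpha,\nu)$. For Hermitian $G$ and $\alpha\le\frac12$, the classical result gives $\Gamma\le1$.

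Simultaneous diagonalization of the Hermitian and skew-Hermitian parts yields $G=Te^{i\Phi}T^H$, where $\Phi=\operatorname{diag}(\phi_k)$ and $\frac\pi2>\phi_1\ge\dots\ge\phi_M>-\frac\pi2$. The $\phi_k$ are the *phases* of $G$ [7]. Define

$$\Pi_n=\prod_{k=1}^{M-1}\max\Big\{1,\frac{r_k}{n}\Big\}^{(\phi_k-\phi_{k+1})/\pi},\qquad r_k=\min\{k,M-k\}.\tag{3}$$

Throughout, we fix $0<\theta<\pi/2$ and $0<\alpha_0<1$, assume $|\phi_k|\le\theta$ and $0<\alpha\le\alpha_0$, and write $\kappa=2\theta/\pi$. **The positive constants $c,C$ depend only on θ and $\alpha_0$**, and they may change from line to line. Our main result, Theorem 2.1, is

$$\frac1\alpha\max_{1\le n\le M}(c\,\alpha\Pi_n)^n\ \le\ \Gamma(G,\alpha)\ \le\ \frac1\alpha\max_{1\le n\le M}(C\alpha\Pi_n)^n.\tag{4}$$

The limit $\alpha\to0$ is a square function estimate for $GR$. It is related to Kato's work on fractional powers [8] and to McIntosh's counterexample for the square root [9]. Logarithmic bounds for general sectorial operators appear in [10]. We borrow complex interpolation [11], Carleman's quenching functions [12], and the Gohberg–Krein treatment of triangular truncation through the sign kernel [13]. At a positive step-size, gradient noise is fed back and amplified repeatedly. We bound this effect by a level-set argument in the spirit of De Giorgi, and we realize it by a cascade of time scales.

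## II. Robustness Analysis

### A. Reduction to a Lyapunov Equation

Divide $x_k$ and $v_k$ by $(x_k^HS^{-1}x_k)^{1/2}$ to obtain $u_k$ and $\bar v_k$. Let $u$ denote a generic $u_k$, and let $R=\mathbb E[uu^H]\succ0$. The substitutions $\tilde w\to T^{-1}\tilde w$, $x\to T^Hx$ preserve (2). We may thus assume $G=e^{i\Phi}$. Then $S=\cos\Phi$, $\|u\|\le1$ and $R\preceq S$.

The matrix $GR$ is similar to $A=R^{1/2}GR^{1/2}$, whose numerical range lies in $\{z\ne0:|\arg z|\le\theta\}$. Hence

$$\mathcal Z(X)=\int_0^\infty F(t)^HXF(t)\,dt,\qquad F(t)=e^{-tGR}G,$$

converges and preserves the semidefinite order. The matrix $Z=\mathcal Z(X)$ is the unique solution of

$$RZH+H^HZR=X.\tag{5}$$

We use this definition for arbitrary $R\succ0$. Rescaling $R$ leaves $\mathcal Z(R)$ unchanged. Multiplying (5) by $R^{-1}$ and taking traces gives $2\operatorname{tr}(S\mathcal Z(R))=M$, so

$$\|\mathcal Z(R)\|\ge\tfrac12,\qquad \operatorname{tr}\mathcal Z(R)\le M/(2\cos\theta).\tag{6}$$

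For a function $f$ of $u$, put $R_f=\mathbb E[f(u)uu^H]$ and $(\mathcal Kf)(u)=u^H\mathcal Z(R_f)u$. Let $f$ be real and $Z=\mathcal Z(R_f)$. Since $u^HS^{-1}u=1$, Cauchy–Schwarz gives $(u^HZu)^2\le u^HZSZu$. Multiplying (5) by $Z$ and taking traces, we find

$$2\,\mathbb E(\mathcal Kf)^2\le2\operatorname{tr}(RZSZ)=\mathbb E[f\,\mathcal Kf],\qquad\text{so}\qquad\|\mathcal Kf\|_{L^2}\le\tfrac12\|f\|_{L^2}.\tag{7}$$

For $\alpha<1$, the series $g=\sum_{j\ge0}(2\alpha\mathcal K)^j1$ therefore converges, with $\|g\|_{L^2}\le1/(1-\alpha)$. It satisfies

$$g(u)=1+2\alpha\,u^HQ_\alpha u,\qquad Q_\alpha=\mathcal Z(R_g)\succeq\mathcal Z(R).\tag{8}$$

*Without noise.* Let $P_\alpha=H^HQ_\alpha H$ and write $\|w\|_P^2=w^HPw$. By (5) and (8),

$$\mathbb E\|(I-2\alpha Guu^H)w\|^2_{P_\alpha}=\|w\|^2_{P_\alpha}-2\alpha\,w^HRw.$$

Summing over time shows that $\mathbb E\|\tilde w_k\|^2\to0$ and that the total error energy equals $\|\tilde w_0\|_{P_\alpha}^2$. Thus $\gamma\ge\|Q_\alpha\|$.

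*With noise.* Let $b_k=R^{-1/2}\mathbb E[u_k\bar v_k|\mathcal F_{k-1}]$. Bessel's inequality gives $\mathbb E\|b_k\|^2\le\mathbb E|\bar v_k|^2$. Split $\tilde w_k=w_k'+w_k''$, where

$$w'_k=(I-2\alpha GR)w'_{k-1}-2\alpha GR^{1/2}b_k,\qquad w'_0=0.$$

The transfer function from $b_k$ to $R^{1/2}w'_{k-1}$ is $-(I+(z-1)B)^{-1}$ with $B=(2\alpha A)^{-1}$. Each point β of the numerical range of $B$ has $|\arg\beta|\le\theta$. It also has $\Re\beta\ge1/(2\alpha)$, because $R\preceq S$. For $|z|\ge1$ it follows that

$$|1+(z-1)\beta|\ge|\beta|-|\beta-1|\ge\frac{2\Re\beta-1}{2|\beta|}\ge(1-\alpha)\cos\theta.$$

By Parseval's identity, $e'_k=u_k^Hw'_{k-1}$ and $\eta_k=e'_k+\bar v_k$ both have mean energy at most $C\sum\mathbb E|\bar v_k|^2$ on every horizon.

With $e''_k=u_k^Hw''_{k-1}$, the other part obeys

$$w''_k=w''_{k-1}-2\alpha G(u_ke''_k+m_k),\qquad m_k=u_k\eta_k-\mathbb E[u_k\eta_k|\mathcal F_{k-1}].$$

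Put $\delta=1-\alpha_0$ and $\alpha'=(1+\delta)\alpha\le1-\delta^2$, and expand $\mathbb E\|w_k''\|^2_{P_{\alpha'}}$. The cross term between $w''_{k-1}$ and $m_k$ vanishes. In the quadratic term we use $\|a+b\|^2\le(1+\delta)\|a\|^2+(1+1/\delta)\|b\|^2$. Equations (5) and (8) at $\alpha'$ then give

$$\mathbb E\|w''_k\|^2_{P_{\alpha'}}\le\mathbb E\|w''_{k-1}\|^2_{P_{\alpha'}}-2\alpha\,\mathbb E|e''_k|^2+C\alpha^2\|Q_{\alpha'}\|\,\mathbb E|\eta_k|^2.$$

Summing over $k$, and using $\|Q_{\alpha'}\|\ge\frac12$, proves the following.

**Lemma 2.1:** $\|Q_\alpha\|\le\gamma(G,\alpha,\nu)\le C\|Q_{\alpha'}\|$.

Since $\alpha\le\alpha'\le2\alpha$ and $\alpha'$ stays away from one, it suffices from now on to estimate $\|Q_\alpha\|$.

### B. Matrices with Two Phases

Let $G=e^{i\theta}I_k\oplus e^{-i\theta}I_{M-k}$, where $0\le k\le M$. For a suitable $\lambda\in\{e^{i\theta},e^{-i\theta}\}$ and sign σ,

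$$\lambda H=I-\zeta^{-1}VV^H,\qquad \zeta^{-1}=1-e^{2i\sigma\theta},$$

where $V$ has $r_k$ orthonormal columns. We shall split the resolvent $Y(t)=(\lambda H+tR)^{-1}$ into a superposition of Hermitian resolvents and a small remainder of rank at most $r_k$.

*Passing to the resolvent.* Put $U_\pm=I+(\lambda\mp i)(\pm iH+tR)^{-1}H$, so that $(\pm iH+tR)^{-1}=U_\pm Y$. Plancherel's identity, with frequency $\pm1/t$, gives for all $X$ and $y$

$$\int_0^\infty\|XFy\|^2dt=\frac1{2\pi}\sum_\pm\int_0^\infty\|XU_\pm Yy\|^2dt.\tag{9}$$

Numerical ranges show that $(\pm iH+tR)^{-1}$ and $(\pm i+tA)^{-1}$ have norm at most $1/\cos\theta$. This bounds both $U_\pm$ and $R^{1/2}U_\pm R^{-1/2}=I+(\lambda\mp i)(\pm i+tA)^{-1}$. By the three lines theorem,

$$\|R^sU_\pm R^{-s}\|\le C,\qquad 0\le s\le\tfrac12.\tag{10}$$

*Hermitian resolvents.* For $D\succ0$, let $\hat R=D^{-1/2}RD^{-1/2}$ and $L_s=R^sD^{-1/2}\hat R^{-s}$. As $L_{1/2}$ is unitary, the three lines theorem gives $\|L_s\|\le\|D^{-1/2}\|^{1-2s}$. Moreover,

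$$R^s(D+tR)^{-1}R^{1/2-s}=L_s\hat R^{1/2}(I+t\hat R)^{-1}L_{1/2-s}^H.$$

Since $\int_0^\infty\hat R(I+t\hat R)^{-2}dt=I$, we obtain

$$\int_0^\infty\|R^s(D+tR)^{-1}R^{1/2-s}y\|^2dt\le\|D^{-1}\|\,\|y\|^2,\qquad0\le s\le\tfrac12.\tag{11}$$

*The splitting.* Let $W=(I+tR)^{-1}$. For $z\notin[0,1]$, the matrix inversion lemma reads

$$Y_z:=(I-z^{-1}VV^H+tR)^{-1}=W+WV(z-V^HWV)^{-1}V^HW.\tag{12}$$

Here $Y_\zeta=Y$, and the spectrum of $V^HWV$ lies in $(0,1)$.

Fix $p=e^{2\pi L}\ge1$. On $\Omega=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ define, with principal branches,

$$\psi(z)=(1/z-1)^{i\sigma L}(1+z)^{-1/2},\qquad h(z)=\frac{\psi(z)}{\psi(\zeta)(\zeta-z)}.$$

We have $|\psi|\le1$ on $(0,1)$ and $|\psi(z)|\le p^{1/2}|1+z|^{-1/2}$ on Ω. Also $|\psi(\zeta)|\ge c\,p^{(1-\kappa)/2}$, because $1/\zeta-1=e^{-i\sigma(\pi-2\theta)}$.

The function $(\zeta-z)^{-1}-h(z)$ is holomorphic on Ω. It is $O(1/|z|)$ at infinity, bounded near 0 and 1, and $O(|1+z|^{-1/2})$ near $-1$. Collapsing Cauchy's formula onto the cuts yields, for $0<x<1$,

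$$\frac1{\zeta-x}=\int_{\mathbb R\setminus[0,1]}\frac{\rho(\xi)\,d\xi}{\xi-x}+h(x),\qquad |\rho(\xi)|\le\frac{Cp^{\kappa/2}}{|1+\xi|^{1/2}(1+|\xi|)}.$$

Inserting this into (12) gives

$$Y=Y^0+WV\Delta V^HW,\qquad\|\Delta\|^2\le Cp^{\kappa-1},\tag{13}$$

where $\Delta=h(V^HWV)$ and $Y^0=W+\int\rho(\xi)(Y_\xi-W)\,d\xi$.

For real $\xi\notin[0,1]$, (11) applies to $Y_\xi$ with $\|D^{-1}\|\le\max\{1,\xi/(\xi-1)\}$. The square root of this bound has integral at most $Cp^{\kappa/2}$ against $|\rho|$. By Minkowski's inequality,

$$\int_0^\infty\|R^sY^0R^{1/2-s}y\|^2dt\le Cp^\kappa\|y\|^2,\qquad 0\le s\le\tfrac12.\tag{14}$$

*Two choices of $p$.* First let $R_1,\dots,R_n\succeq0$ with $\sum R_j\preceq R$. Using the Frobenius norm, set

$$\ell_j=\sum_\pm\int_0^\infty\|R_j^{1/2}U_\pm WV\|_{\rm F}^2\,dt.$$

By (10) and $\int_0^\infty WRW\,dt=I$, we have $\sum\ell_j\le Cr_k$. Equations (9), (10), (13) and (14), with $s=\frac12$, give

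$$\|\mathcal Z(R_j)\|\le C(p^\kappa+p^{\kappa-1}\ell_j).$$

We choose $p=1+\ell_j$ and apply the arithmetic–geometric mean inequality. This gives (a) below.

Next let $s<\frac12$. Since $\|R^sW\|\le t^{-s}$, the analogue of (14) for the remainder in (13) is at most

$$Cp^{\kappa-1}\|y\|^2\int_0^\infty\frac{t^{-2s}dt}{(1+t)^2}\le\frac{Cp^{\kappa-1}}{1-2s}\|y\|^2.$$

We choose $p=1/(1-2s)$ and use (9) and (10) again. This gives (b).

**Lemma 2.2:** Let $G=e^{i\theta}I_k\oplus e^{-i\theta}I_{M-k}$ and $R\succ0$.

(a) If $R_j\succeq0$ and $\sum_{j=1}^nR_j\preceq R$, then $\prod_j\|\mathcal Z(R_j)\|^{1/n}\le C(1+r_k/n)^\kappa$.

(b) If $0\le s<\frac12$, then $\int_0^\infty\|R^sFR^{1/2-s}y\|^2dt\le C(1-2s)^{-\kappa}\|y\|^2$.

### C. Arbitrary Phases

Let $\Lambda(\phi)$ be the supremum of $\sum_{j=1}^n\log\|\mathcal Z(R_j)\|$ over all $R,R_j$ as in (a), for $G=e^{i\Phi}$. By (6), Λ is bounded above on $[-\theta,\theta]^M$. We show that it is convex there.

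For a diagonal matrix $D=\Xi+i\Phi$ with Ξ real, consider the operators

$$B_j(D):\ y\mapsto R_j^{1/2}\exp(-te^DR)\,e^{D/2}y\ \in L^2(0,\infty;\mathbb C^M).$$

They are holomorphic in $D$. Put $R'=e^{\Xi/2}Re^{\Xi/2}$ and $R_j'=e^{\Xi/2}R_je^{\Xi/2}$. Then $e^DR=e^{\Xi/2}(e^{i\Phi}R')e^{-\Xi/2}$, and so

$$\|B_j(D)\|^2=\|\mathcal Z'(R'_j)\|,\tag{15}$$

where $\mathcal Z'$ is formed from $e^{i\Phi}$ and $R'$. Thus $\|\bigotimes_jB_j(D)\|^2\le e^{\Lambda(\phi)}$ for every Ξ. The three lines theorem, followed by the supremum over $R,R_j$, proves convexity.

Let $\phi^{(k)}$ have its first $k$ entries equal to θ and the others equal to $-\theta$. With $\phi_0=\theta$ and $\phi_{M+1}=-\theta$, we have the convex combination

$$\phi=\sum_{k=0}^M\frac{\phi_k-\phi_{k+1}}{2\theta}\,\phi^{(k)}.$$

Applying Lemma 2.2(a) to each $\phi^{(k)}$ produces the exponents in (3).

**Lemma 2.3:** For $G=e^{i\Phi}$, $R_j\succeq0$ and $\sum_{j=1}^nR_j\preceq R$, we have $\prod_j\|\mathcal Z(R_j)\|\le(C\Pi_n)^n$.

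### D. Upper Bound

We apply Lemma 2.3 to level sets of the bounded function $g$ in (8). Define

$$y(\tau)=1+2\alpha\|\mathcal Z(R_{g1_{\{g\le\tau\}}})\|.$$

Then $g\le y(\tau)+2\alpha\mathcal K(g1_{\{g>\tau\}})$. Taking $L^2$ norms over $\{g>\tau\}$ and using (7) shows that

$$\mathbb P(g>\tau)>0\quad\Longrightarrow\quad y(\tau)\ge(1-\alpha)\tau.\tag{16}$$

Set $\tau_0=0$, $y_j=y(\tau_j)$ and $\tau_{j+1}=2y_j/(1-\alpha)$, so that $y_0=1$. By (16), $y_j\ge2y_{j-1}$ as long as $\mathbb P(g>\tau_j)>0$. Hence there is a first $m\ge1$ with $\mathbb P(g>\tau_m)=0$, and $y_m=1+2\alpha\|Q_\alpha\|$.

For $1\le j\le m$, let

$$R_j=\mathbb E[uu^H1_{\{\tau_{j-1}<g\le\tau_j\}}],\qquad q_j=\frac{4\alpha}{1-\alpha}\|\mathcal Z(R_j)\|.$$

The level sets are disjoint, so $\sum R_j\preceq R$. Furthermore,

$$y_j\le y_{j-1}+2\alpha\tau_j\|\mathcal Z(R_j)\|=y_{j-1}(1+q_j).$$

In particular, $q_j\ge1$ for $j<m$.

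If $m=1$, then $2\alpha\|Q_\alpha\|\le q_1\le C\alpha\Pi_1$. Otherwise $J=\{j:q_j\ge1\}$ has $n\ge m/2$ elements, and

$$2\alpha\|Q_\alpha\|\le\prod_{j=1}^m(1+q_j)\le\prod_{j\in J}4q_j.$$

For $n\le M$, Lemma 2.3 bounds this by $(C\alpha\Pi_n)^n$. For $n>M$, (6) gives $\sum q_j\le C\alpha M$. The product is then at most $(C\alpha M/n)^n\le\alpha^Me^{CM}=(e^C\alpha\Pi_M)^M$.

**Lemma 2.4:** For every input law, $\alpha\|Q_\alpha\|\le\max_{1\le n\le M}(C\alpha\Pi_n)^n$.

### E. Lower Bound

*One stage.* We first seek $R$ with $\|\mathcal Z(R)\|\ge c\Pi_1$. The Hermitian skew-circulant matrix $J_{kj}=\frac iM\operatorname{sgn}(k-j)$ has eigenvalues $\frac1M\cot\frac{(2l-1)\pi}{2M}$, $l=1,\dots,M$. Their partial sums satisfy $s_k=s_{M-k}$ and $s_M=0$. For $k\le M/2$, the inequality $\cot x\ge1/x-2/\pi$ on $(0,\pi/2]$ gives

$$s_k\ge\frac1\pi\sum_{l\le k}\frac2{2l-1}-\frac1\pi\ge\frac{\log k}\pi.$$

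Choose an orthonormal basis in which the matrix of Φ has the same eigenvectors as $J$, with eigenvalues in the same order. Summation by parts gives

$$\operatorname{tr}(J\Phi)=\sum_{k<M}(\phi_k-\phi_{k+1})s_k\ge\log\Pi_1.$$

In this basis take $R=\operatorname{diag}(2^{-j})$. Let $Z(s)$ solve (5) with $X=R$ and $H=e^{-is\Phi}$. Then $Z(0)=I/2$, and differentiation gives

$$2Z'(0)_{jk}=i\,\frac{2^{-j}-2^{-k}}{2^{-j}+2^{-k}}\,\Phi_{jk}.$$

The fraction differs from $\operatorname{sgn}(k-j)$ by at most $2^{1-|j-k|}$. For $y=M^{-1/2}(1,\dots,1)^T$ we obtain

$$2y^HZ'(0)y\ge\operatorname{tr}(J\Phi)-C\ge\log\Pi_1-C.\tag{17}$$

To pass from $s=0$ to $s=1$, take $R_1=R$ in Section C and put $f(z)=\log(2\|B_1(z\Phi)\|^2)$. By (6) and (15), $f$ is bounded, continuous and subharmonic on $0\le\Im z\le1$. It vanishes on the real axis, and $f(is)=\log(2\|Z(s)\|)$. The Poisson formula for the strip yields

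$$f(is)\le\int_{\mathbb R}f(x+i)\frac{\sin\pi s}{2(\cosh\pi x+\cos\pi s)}\,dx.$$

Divide by $s$, let $s\downarrow0$ and use (17):

$$\log\Pi_1-C\le\int_{\mathbb R}f(x+i)\frac{\pi\,dx}{2(\cosh\pi x+1)}.$$

The weight is a probability density, and $f(x+i)\le\log\Pi_1+C$ by Lemma 2.3. Therefore $f(x+i)\ge\log\Pi_1-C$ for some $|x|\le1$. By (15), the matrix $e^{x\Phi/2}Re^{x\Phi/2}$ proves the next statement.

**Lemma 2.5:** For $G=e^{i\Phi}$ there is $R\succ0$ with condition number at most $e^\pi2^M$ and $\|\mathcal Z(R)\|\ge c\Pi_1$.

*A cascade of $n$ stages.* Fix $n\le M$. Sort the coordinates into $n$ blocks by their index modulo $n$, so that each block has size at most $2M/n$. Every block has at least $\lfloor r_k/n\rfloor$ indices on either side of the gap between $k$ and $k+1$. As the exponents in (3) sum to less than one, the quantity $\Pi_1$ of each block is at least $\Pi_n/2$.

Let $R_l^0$ be the matrix from Lemma 2.5 for block $l$, scaled so that $\operatorname{tr}(S_{ll}^{-1}R^0_l)=1$. Then $R_l^0\succeq2\varepsilon I$ with $\varepsilon=e^{-CM/n}\le\frac12$. Let $Q_l^0$ be the corresponding matrix $\mathcal Z(R_l^0)$. Choose $a_l$ in block $l$ with

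$$a_l^HS^{-1}a_l=1,\qquad a_l^HQ_l^0a_l\ge c\Pi_n.$$

Define $T_l=(1+\varepsilon)R^0_l-\varepsilon a_la_l^H$ for $l<n$, and $T_n=R_n^0$. Then $T_l\succeq R_l^0/2$ and $\operatorname{tr}(S_{ll}^{-1}T_l)=1$. Diagonalizing $S_{ll}^{-1/2}T_lS_{ll}^{-1/2}$ gives a finitely valued random vector $z_l$ in block $l$ with $z_l^HS^{-1}z_l=1$ and $\mathbb E[z_lz_l^H]=T_l$.

Using an independent fair sign, let

$$u=\begin{cases}z_1&\text{with probability }p_1/2,\\(z_l\pm a_{l-1})/\sqrt2&\text{with probability }p_l,\quad2\le l\le n,\end{cases}$$

where $p_l=p_1\varepsilon^{l-1}$ and $p_1\ge2/3$ normalizes the law. Each update of a slow block thus disturbs the next faster block in its most sensitive direction.

We have $u^HS^{-1}u=1$. The matrix $R$ is block diagonal, with $R_{ll}=\frac12p_l(1+\varepsilon)R_l^0$ for $l<n$ and $R_{nn}=\frac12p_nR^0_n$. In particular,

$$\lambda_{\min}(R)\ge c\,\varepsilon^n\ge e^{-CM}.\tag{18}$$

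Since $F(t)$ is block diagonal, $\mathcal Z$ acts separately on each diagonal block. By scale invariance it maps $R_{ll}$ to $Q_l^0$.

Put $\sigma_l=a_l^HQ_\alpha a_l$. By (8), $\sigma_1\ge c\Pi_n$. For $l\ge2$, the average of $g((z_l\pm a_{l-1})/\sqrt2)$ over the sign is at least $\alpha\sigma_{l-1}$. Hence

$$(R_g)_{ll}\succeq\tfrac12\alpha\sigma_{l-1}p_lT_l\succeq\tfrac14\alpha\sigma_{l-1}R_{ll}.$$

This gives $\sigma_l\ge c\,\alpha\Pi_n\sigma_{l-1}$, and therefore $\alpha\|Q_\alpha\|\ge(c\,\alpha\Pi_n)^n$. Together with Lemmas 2.1 and 2.4, we have proved our main result.

**Theorem 2.1:** For every length $M$, every $G$ with phases in $[-\theta,\theta]$ and every $0<\alpha\le\alpha_0$, the filter (1) satisfies

$$\frac1\alpha\max_{1\le n\le M}(c\,\alpha\Pi_n)^n\ \le\ \Gamma(G,\alpha)\ \le\ \frac1\alpha\max_{1\le n\le M}(C\alpha\Pi_n)^n.$$

The lower bound already holds without noise, for an input law with finite support.

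Since $\Pi_n\le(M/n)^\kappa$, we record what (4) becomes when $\Pi_n$ has this order. For $0<x\le M$,

$$c\,x^\kappa e^{cx}\le\max_{1\le n\le M}(x/n)^{\kappa n}\le x^\kappa e^{\kappa x}.$$

For the left side, take $n=1$ if $x$ is bounded and $n=\lfloor x/e\rfloor$ otherwise. The right side follows from $(x/n)^n\le xe^x$ and holds for all $x>0$. We take $x$ proportional to $M\alpha^{1/\kappa}$. Whenever $\Pi_n\ge c(M/n)^\kappa$ for all $n\le M$, this yields

$$cM^\kappa\exp(cM\alpha^{1/\kappa})\le\Gamma(G,\alpha)\le CM^\kappa\exp(CM\alpha^{1/\kappa}).\tag{19}$$

The upper bound holds for every $G$. The lower bound holds, for instance, when $M$ is even and half of the phases equal θ and half equal $-\theta$.

### F. Dependence on the Eigenvalue Spread

The cascade has an ill-conditioned input. We now show how much ill-conditioning is needed. As $\operatorname{tr}(S^{-1}R)=1$, a coordinate-free measure of the spread is

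$$\chi=1/\lambda_{\min}(S^{-1}R).$$

*Extending Lemma 2.2(b).* A diagonal congruence with entries between $\sqrt{\cos\theta}$ and 1 brings $G$ to the form $\cos\theta\,I+i\sin\theta\,\Sigma$, where $\Sigma=\tan\Phi/\tan\theta$. It leaves $\mathcal K$ and $g$ unchanged and alters norms by bounded factors. We work in these coordinates.

Now $G$ is the upper left block of $\hat G=e^{i\theta\hat\Sigma}$, where

$$\hat\Sigma=\begin{pmatrix}\Sigma&\sqrt{I-\Sigma^2}\\\sqrt{I-\Sigma^2}&-\Sigma\end{pmatrix},\qquad\hat\Sigma^2=I.$$

By the power series, $F(t)$ is the upper left block of $e^{-t\hat G(R\oplus0)}\hat G$. Apply Lemma 2.2(b) to $\hat G$ and $R\oplus\delta I$, and let $\delta\downarrow0$. Fatou's lemma shows that (b) holds for $G$. Likewise it holds for $G^H$.

*The norm of $\mathcal K$ on $L^p$.* Let $p\ge2$, $s=\frac12-\frac1{2p}$ and $B(t)=R^sF(t)R^{1/(2p)}$. Since $F^H=e^{-tG^HR}G^H$, the two versions of (b) give

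$$\int_0^\infty B^HB\,dt\preceq Cp^\kappa I,\qquad\int_0^\infty BB^Hdt\preceq CI.$$

These bound the map $X\mapsto\int B^HXB\,dt$ in operator norm and in trace norm, respectively. By interpolation, its norm on the Schatten class $\mathcal S_p$ is at most $Cp^\kappa$.

The map $f\mapsto R^{-z/2}R_fR^{-z/2}$ has norm at most $C$ from $L^1$ to $\mathcal S_1$ when $\Re z=0$. By Cauchy–Schwarz, it has norm at most one from $L^\infty$ to $\mathcal S_\infty$ when $\Re z=1$. Interpolation of this analytic family gives

$$\|R^{-(1-1/q)/2}R_fR^{-(1-1/q)/2}\|_{\mathcal S_q}\le C\|f\|_{L^q},\qquad1\le q\le\infty.\tag{20}$$

In the identity $\mathbb E[h\,\mathcal Kf]=\int\operatorname{tr}(R_hF^HR_fF)\,dt$, apply (20) to $f$ with exponent $p$ and to $h$ with the conjugate exponent. Hölder's inequality yields

$$\|\mathcal K\|_{L^p\to L^p}\le Cp^\kappa.$$

*The gain.* The series for $g$ now shows $\|g\|_{L^p}\le C$ whenever $2\le p\le c\,\alpha^{-1/\kappa}$. For $p=2$ this bound always holds, by (7). In either case (20) gives $R_g\preceq CR^{2s}$, and (b) gives

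$$\|Q_\alpha\|\le Cp^\kappa\|R^{-1}\|^{1/p}\le Cp^\kappa\chi^{1/p}.$$

For $\chi\le X$ we choose $p=\max\{2,\min\{\log X,c\,\alpha^{-1/\kappa}\}\}$ and apply Lemma 2.1.

Conversely, by (18), the laws giving the lower bound in (19) have $\chi\le e^{CM}$. For large $X$ we may therefore choose an even $M\ge c\log X$ with $\chi\le X$. For bounded $X$, the scalar filter has $\chi=1$ and $\gamma\ge\frac12$. This proves the following.

**Theorem 2.2:** For $X\ge2$, let $\Gamma_X(\alpha)$ be the supremum of γ over all lengths, all $G$ with phases in $[-\theta,\theta]$ and all input laws with $\chi\le X$. Then

$$c(\log X)^\kappa X^{c\alpha^{1/\kappa}}\le\Gamma_X(\alpha)\le C(\log X)^\kappa X^{C\alpha^{1/\kappa}}.$$

### G. Consequences

Writing the logarithms in (3) as integrals gives, for $n\le M/2$,

$$\log\Pi_n=\frac1\pi\int_n^{M/2}\big(\phi_{\lceil t\rceil}-\phi_{M+1-\lceil t\rceil}\big)\frac{dt}t.\tag{21}$$

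We also have $\Pi_n\le\Pi_1$ and $\Pi_2\ge\Pi_1/2$. Theorem 2.1 therefore yields a design rule.

**Corollary 2.1:** For all $\alpha\le\alpha_0$, we have $\Gamma\ge c\Pi_1(1+\alpha\Pi_1)$. For $\alpha\le c/\Pi_1$, we have $\Gamma\le C\Pi_1$. A family of matrices with phases in $[-\theta,\theta]$ has uniformly bounded gain at some common step-size if and only if

$$\sup_G\ \sum_{k\le M/2}\frac{\phi_k-\phi_{M+1-k}}k<\infty.$$

Thus the best achievable gain has order $\Pi_1$, and reaching it requires $\alpha=O(1/\Pi_1)$. The sum is of the Matsaev type familiar from triangular truncation [13].

On a finite horizon $N$, no condition on the spread is needed. Replace each regressor independently, with probability $1/(2N)$, by one drawn from a law with $R=S/M$. Set the noise to zero from the first replacement on. The new law has $\chi\le2NM$, and the noise energy has not grown. With probability at least one half there is no replacement, so at least half of the mean error energy remains. Theorem 2.2 then applies.

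**Corollary 2.2:** For every input law, (2) holds on the horizon $N$ with $\gamma=C(\log2NM)^\kappa(2NM)^{C\alpha^{1/\kappa}}$.

**Example:** The experiment in [1] uses $G=(I-aD)^{-1}$, where $D$ is the upper shift matrix and $0<a<1$. The numerical range of $I-aD$ lies in the disc $|z-1|\le a$, so we can take $\theta=\arcsin a$. As $G$ is real, its phases are symmetric about zero and coincide with those of $I-aD$.

The latter matrix is a principal submatrix of a circulant of order $M+1$ with phases $\arg(1-ae^{2\pi ij/(M+1)})$. These are equally spaced samples of a Lipschitz function with maximum θ. The numbers $\tan\phi_k$ are eigenvalues of a definite Hermitian pencil, so interlacing gives $\phi_k\ge\theta-Ck/M$. By (21), $\Pi_n\ge c(M/n)^\kappa$.

This matrix therefore obeys the worst possible law (19), with $\kappa=\frac2\pi\arcsin a$. For $a=\frac12$,

$$cM^{1/3}e^{cM\alpha^3}\le\Gamma(G,\alpha)\le CM^{1/3}e^{CM\alpha^3}.$$

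## III. Conclusion

The phases of the step-size matrix determine the mean energy gain of a gradient type filter, up to constant factors in the gain and in the step-size. For each length, the gain is bounded uniformly over all i.i.d. inputs. It can nevertheless grow exponentially with the length and polynomially with the eigenvalue spread. Small steps remove the exponential factor, but the factor $\Pi_1$ remains at every step-size.

The lower bounds also apply to the deterministic $l_2$ gain, which dominates the mean gain. The upper bounds rely on the independence assumption. We have not optimized the constants, and the extremal regressors are general complex vectors, so the corresponding law for tapped delay lines is not settled here.
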